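# ANTS: Searching $K$ Separated Auxiliary Objectives with $\log\log K$ End-task Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary objectives can be generated automatically in large numbers, but the choice among them must be made from scarce end-task data. Validating $K$ candidates one by one takes order $\log K$ examples. We show that exponentially fewer can suffice.

We assume that the auxiliary objectives are known, Lipschitz and bounded below, and that end-task gradients have variance at most $\sigma^2$. We also assume that one unknown objective has gradients everywhere within $\epsilon$ of those of the end-task. Convexity is not needed. If no two objectives share an approximate stationary point, we recover the matching objective from $O(\lceil\sigma^2/\epsilon^2\rceil\log\log K)$ examples. This is optimal up to a constant when $\sigma\ge40\epsilon$. Without separation, $O(\lceil\sigma^2/\epsilon^2\rceil(\log K)^{1/3})$ examples yield a model whose population end-task gradient has norm $O(\epsilon)$. We do not know whether this exponent is optimal. Neither bound depends on the number of parameters, the smoothness or the training time.

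## 1 Introduction

When labels for an end-task are scarce, a standard remedy is to train on other objectives for which data are plentiful. Dery et al. (2023) automated the design of such objectives. They compose choices of data, transformation, representation and output into a product space, and their algorithm AANG weights its members using end-task validation gradients. Their theory favors an objective whose gradients stay close to those of the end-task.

That theory treats the auxiliary objective as given. In an automated pipeline it has to be found, and the search uses the very data whose scarcity motivated auxiliary learning. A product space grows exponentially with its number of design stages, so a cost of $\log K$ examples is linear in that number. We therefore ask: *how many end-task examples does it take to search $K$ auxiliary objectives?*

Existing tools suggest two answers. Training on each objective and validating the resulting models costs order $\log K$. An adaptive search can finish in order $\log K$ steps, and general methods for reusing a validation set pay the square root of the number of steps. This suggests $\sqrt{\log K}$.

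We go below both. We work with known Lipschitz objectives, bounded gradient variance, and the gradient-similarity assumption used by Dery et al. Let $N$ be the largest number of objectives that are nearly stationary at the same trained model. We prove that

$$O\Big(\big\lceil\sigma^2/\epsilon^2\big\rceil\big(\log\log K+(\log N)^{1/3}\big)\Big)$$

examples give an $O(\epsilon)$-stationary point of the population end-task loss. They also give a list of at most $N$ objectives containing the matching one. For $N=1$ and $\sigma\ge40\epsilon$ we prove a matching lower bound against all learners. We also show that, even when $N=1$, a learner that evaluates only the $K$ single-objective minimizers can need order $\log K$ examples.

Our algorithm, **ANTS** (**A**veraging **N**oisy **T**rajectorie**S**), runs a noisy reweighting search many times on one small batch. Most of these runs may overfit. We show that their average nevertheless retains most of the progress that a run on the true population would have made. In a separated space, each batch reduces the effective number of candidates to about its square root.

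## 2 Related Work

We consider methods that use end-task data to choose among given auxiliary losses. They weight the losses by gradient alignment (Du et al., 2018; Dery et al., 2022; 2023) or by gradient distance (Shi et al., 2020). Among theoretical works, Chayti and Karimireddy (2024) accelerate optimization with a helper whose Hessian is similar to the target's. Chen et al. (2022) analyze weighted training through a representation-based task distance. Tupitsa et al. (2024) prove convergence of learned client weights in terms of the accuracy of a validation subproblem. We know of no earlier guarantee for this search that is sublogarithmic in $K$ and free of dimension and smoothness. The logarithm is also the standard cost in aggregation (Tsybakov, 2003) and hypothesis selection (Kale et al., 2026).

The closest general results come from adaptive data analysis. Answering $q$ adaptive statistical queries is possible with about $\sqrt q$ examples (Dwork et al., 2015; Bassily et al., 2016), and Gribelyuk et al. (2026) obtain nearly optimal dependence on the accuracy. The square root is necessary against arbitrary analysts (Steinke and Ullman, 2015). We avoid this barrier because we can rerun our own search and do not need a typical run to be accurate.

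Several of our ingredients are known. A single run is a vector version of probabilistic bisection (Burnashev and Zigangirov, 1974; Nowak, 2011), with training on a mixture in place of querying a median. Relative entropy between noisy trajectories appears in generalization bounds for Langevin dynamics (Negrea et al., 2019). We take it in the opposite direction, with the expectation under the ideal process, as in analyses of diffusion samplers (Chen et al., 2023). Paying for a divergence $D$ with about $e^D$ draws is familiar from importance sampling (Chatterjee and Diaconis, 2018). Our contribution is to turn this comparison into a contraction that can be iterated at a fixed sample cost per round.

## 3 Spaces of Auxiliary Objectives and Their Overlap

The end-task loss is $F(\theta)=\mathbb E_z f(\theta;z)$ for $\theta\in\mathbb R^d$, and the learner receives $n$ independent examples $z$. The search space consists of $K\ge16$ known objectives $A_1,\dots,A_K$. These may be empirical losses on auxiliary data that are independent of the end-task sample. Write $g_k=\nabla A_k$, and $g_w=\sum_kw(k)g_k$ for a probability vector $w$. Logarithms are natural unless marked, and all maps are measurable. The learner knows the positive numbers $\epsilon,\sigma,L$ below.

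**Assumption 1 (similarity).** For some unknown $\star\in[K]$, we have $\|g_\star(\theta)-\nabla F(\theta)\|\le\epsilon$ for all $\theta$.

**Assumption 2 (noise).** For all $\theta$, we have $\mathbb E\nabla f(\theta;z)=\nabla F(\theta)$ and $\mathbb E\|\nabla f(\theta;z)-\nabla F(\theta)\|^2\le\sigma^2$.

**Assumption 3 (regularity).** Each $A_k$ is continuously differentiable, bounded below and $L$-Lipschitz.

Assumption 1 is Assumption A.1 of Dery et al. (2023), who take it from Liu et al. (2021). We impose it on just one member of the space. Assumption 2 allows arbitrary dependence between the noise at different parameters. By increasing $L$, we take $2L^2/\epsilon^2$ to be an integer that is at least 2.

A *trainer* is a map $w\mapsto\theta(w)$ with $\|g_w(\theta(w))\|\le\epsilon$. It uses no end-task data. Gradient descent is a trainer for smooth objectives. One exists under Assumption 3 alone: a minimizer of $\sum_kw(k)A_k(\theta)+\frac\epsilon2\sqrt{1+\|\theta\|^2}$ has $\|g_w\|<\epsilon/2$, so we may take the first suitable point in an enumeration of $\mathbb Q^d$.

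**Definition 3.1 (Overlap).** Fix a trainer, and let

$$Z(\theta)=\{k:\|g_k(\theta)\|\le8\epsilon\},\qquad N=\max_w|Z(\theta(w))|.$$

We call $N\in[K]$ the *overlap*. The space is *separated* if $N=1$.

In particular, a space is separated for every trainer if no point is $8\epsilon$-stationary for two objectives. Each objective may still have many local minima.

We count examples in *units* of $m=\lceil\sigma^2/\epsilon^2\rceil$. One unit estimates the end-task gradient of one fixed model to root mean square error $\epsilon$.

## 4 The Impact of Search-Space Size on End-task Generalization

Throughout, $c$ and $C$ are positive universal constants.

**Theorem 4.1 (Cost of search).** Under Assumptions 1–3, ANTS uses at most

$$Cm\big(\log\log K+(\log N)^{1/3}\big)$$

end-task examples. It returns a model $\hat\theta$ such that, with probability at least $0.9$,

$$\|\nabla F(\hat\theta)\|\le7\epsilon,\qquad\star\in Z(\hat\theta),\qquad|Z(\hat\theta)|\le N.$$

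ANTS takes $N$ as an input, and any upper bound on the overlap may be used in its place. Thus $O(m\log\log K)$ examples identify $\star$ in a separated space, and $O(m(\log K)^{1/3})$ examples give a $7\epsilon$-stationary model in any space.

*Proof.* See Appendix A.

The doubly logarithmic term is necessary, even with one parameter and an exact match.

**Theorem 4.2 (Optimality for separated spaces).** Let $K\ge16$ be a power of two and let $\sigma\ge40\epsilon$. There is a separated space on $\mathbb R$ satisfying Assumption 3, together with $K$ end-tasks satisfying Assumption 2, the $k$-th having $F=A_k$, with the following property. If $n\le c(\sigma^2/\epsilon^2)\log\log K$, then every learner achieves $|F'(\hat\theta)|\le7\epsilon$ with probability at most $1/2$ on one of these end-tasks. The same holds for identifying $k$.

Evaluating the objectives one at a time can be exponentially worse.

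**Theorem 4.3 (Single-objective validation).** For every $K\ge16$ there is a separated space satisfying Assumption 3, in which each $A_k$ has a unique minimizer, together with $K$ end-tasks satisfying Assumption 2, the $k$-th having $F=A_k$, with the following property. Suppose a learner sees each example only through its losses and gradients at the $K$ minimizers. If $n\le c(\sigma^2/\epsilon^2)\log K$, then it achieves $\|\nabla F(\hat\theta)\|\le7\epsilon$ with probability at most $1/2$ on one of these end-tasks.

*Proofs.* See Appendix B.

The cube-root bound extends to the case in which only a combination of objectives resembles the end-task.

**Theorem 4.4 (Composite objectives).** Let Assumptions 2 and 3 hold. Suppose that some unknown probability vector $w^\star$ satisfies $\|g_{w^\star}(\theta)-\nabla F(\theta)\|\le\epsilon/2$ for all $\theta$. Put $r=2L^2/\epsilon^2$. Then

$$Cm\,\min\{r\log K,\ K\log(r+1)\}^{1/3}$$

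examples suffice to find $\hat\theta$ with $\|\nabla F(\hat\theta)\|\le7\epsilon$, with probability at least $0.9$.

*Proof.* See Appendix A.5.

Within this model, the results suggest two prescriptions.

- **($P_1$)** Favor objectives that lead to different models. At bounded overlap, a product space with $s$ stages and $a$ choices per stage costs only $O(m(\log s+\log\log a))$ examples.
- **($P_2$)** Train on mixtures during the search, even when the goal is to select a single objective.

## 5 End-task Aware Search by Averaging Noisy Trajectories

The basic routine takes initial weights $\pi$, an integer horizon $h\ge1$ and a vector field $v$.

> **Run$(\pi,h,v)$**
>
> Set $w_1=\pi$ and $T=2hL^2/\epsilon^2$. For $t=1,\dots,T$:
>
> 1. Train: $\theta_t=\theta(w_t)$.
> 2. Observe $y_t=v(\theta_t)+L\xi_t$, with a fresh $\xi_t\sim\mathcal N(0,I_d)$.
> 3. Reweight: $w_{t+1}(k)\propto w_t(k)\exp\big(-\|y_t-g_k(\theta_t)\|^2/(2L^2)\big)$.
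>
> Return the weights $W=w_{T+1}$ and the model $\vartheta=\theta_U$, with $U$ uniform on $[T]$.

A run *on a batch* $S$ uses $v_S(\theta)=|S|^{-1}\sum_{z\in S}\nabla f(\theta;z)$. Expanding the square shows that step 3 is a gradient-alignment update with a penalty on $\|g_k\|^2$.

We combine $K$ probability vectors $X_1,\dots,X_K$ on $[K]$ by their *add-one average*

$$\operatorname{Avg}(X_1,\dots,X_K)(k)=\frac{1+\sum_iX_i(k)}{2K}.$$

> **Algorithm 1: ANTS**
>
> Set $R=\big\lceil\max\{10,\ \log_2\log K,\ (20\log N+90)^{1/3}\}\big\rceil$. Let $h_{\max}$ be the least power of two that is at least $\log(2K)$.
>
> **Stage 1 (contract).** Let $\pi_0$ be uniform. For $j=1,\dots,R$:
> - Draw a fresh batch of 4 units and make $K$ independent runs on it from $\pi_{j-1}$. Each run draws its horizon from $\{1,2,4,\dots,h_{\max}\}$ with probability proportional to $1/h$.
> - Each run contributes the uniform distribution on $Z(\vartheta)$, or on $[K]$ if $Z(\vartheta)$ is empty. Let $\pi_j$ be the add-one average.
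>
> **Stage 2 (advance).** Let $\mu_0=\pi_R$. For $j=1,\dots,R$:
> - Draw a fresh batch of 1 unit and make $K$ independent runs on it from $\mu_{j-1}$, with horizon $R^2$.
> - Each run contributes $(\mu_{j-1}+W)/2$. Let $\mu_j$ be the add-one average.
>
> **Stage 3 (validate).**
> - Draw $J$ uniformly from $\{0,\dots,R-1\}$. On a fresh batch of $R$ units, make $\lceil e^{91R}\rceil$ independent runs from $\mu_J$, with horizon $R^2$.
> - Draw $800R$ fresh batches of 4 units. Score each returned model $\vartheta$ by the median of $\|v_S(\vartheta)\|$ over these batches. Return a model of least score.

The algorithm uses $3206Rm$ examples. We have not optimized the constants. For spaces of small overlap, a screening step also brings the number of trained models far below $K$.

**Proposition 5.1.** With probability $0.8$ in place of $0.9$, the guarantee of Theorem 4.1 can be achieved with $N\,K^{O(1/\log\log K)}L^2/\epsilon^2$ calls to the trainer.

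*Proof.* See Appendix A.5.

## 6 Why Does ANTS Work?

**A trained mixture is an informative test.** At $\theta(w)$, the weighted auxiliary gradients nearly cancel. Either the end-task gradient is also small, or it disagrees with their average and the weight of $\star$ grows. Put $\ell=\log(1/\pi(\star))$. A run driven by the population gradient therefore reaches good models within a horizon of order $\ell$.

**Averaging repairs overfitting.** In one-dimensional bisection there is a single correct path, and a union bound over its steps suffices. With general vector gradients, small errors change the path, and a run can be led to models at which its batch is misleading.

We therefore analyze the population run, which is independent of the batch. With $u$ units, the batch assigns to the behavior of that run a probability of roughly $e^{-\ell/u}$. This is tiny, but it is much larger than the weight $e^{-\ell}$ that $\star$ started with. A good model points to at most $N$ objectives, so averaging over runs replaces $\ell$ by $\ell/2+\log N+O(1)$.

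**Overlap leads to a cube root.** After Stage 1, $\ell$ is $O(1+\log N)$. If a population run of horizon $R^2$ usually fails, it gains order $R^2$ in log-weight, and one unit of data captures that gain. This cannot happen in most of $R$ rounds when $R^3\gg\ell$. If the run usually succeeds, then $R$ units reproduce a success with probability $e^{-O(R)}$, and $O(R)$ more units recognize it.

## 7 Limitations and Conclusion

Our rate is sharp for separated spaces when $\sigma\ge40\epsilon$. For unrestricted overlap, the dependence on $K$ remains open between $\log\log K$ and $(\log K)^{1/3}$. Large networks may fit many objectives at once and so fall in this regime, where we guarantee stationarity and not low loss.

The results are statistical. The constants are large, and a weight update evaluates the gradient of every objective under consideration. Similarity is assumed at all parameters. Objectives built from the same examples that guide the search are not covered.

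Under these assumptions, the size of the search space matters much less than one-by-one validation suggests. When objectives lead to distinct solutions, the number that can be searched at a fixed accuracy is doubly exponential in the amount of end-task data.

## Appendix A: Sample Bounds for End-task Aware Search

### A.1 Definitions

To treat single and composite objectives together, fix a probability vector $\rho$ such that

$$\sum_k\rho(k)\,\|g_k(\theta)-\nabla F(\theta)\|^2\le\epsilon^2\quad\text{for all }\theta.\tag{1}$$

Our potential is $\ell(\pi)=\mathrm{KL}(\rho\|\pi)\ge0$. Under Assumption 1 we take $\rho$ to be the point mass at $\star$, so that $\ell(\pi)=\log(1/\pi(\star))$.

Call $\theta$ *good* if $\|\nabla F(\theta)\|\le5\epsilon$. Fix strictly positive weights $\pi$ and a horizon $h$. Let $P$ be the law of $(y_1,\dots,y_T,U)$ in Run$(\pi,h,\nabla F)$, and let $Q_S$ be its law in Run$(\pi,h,v_S)$. All weights and models in a run are the same functions of this transcript under both laws. Put

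$$b(\pi,h)=P(\vartheta\text{ is not good}).$$

### A.2 Relevant Theorems

We use the chain rule and the data-processing inequality for relative entropy, Hoeffding's inequality, and two further standard facts.

**Donsker–Varadhan inequality.** If $X$ is $P$-integrable, then

$$\mathbb E_PX\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^X.\tag{2}$$

**Hoeffding's lemma.** If $|X|\le B$, then $\log\mathbb Ee^X\le\mathbb EX+B^2/2$.

### A.3 Progress of a Run

**Lemma A.1 (Population run).** With $b=b(\pi,h)$,

$$\mathbb E_P\,\ell(W)\le\ell(\pi)-(8b-1)h.$$

In particular, $b\le1/2$ whenever $h\ge\ell(\pi)/3$.

*Proof.* Condition on the history before $y_t$, and evaluate all gradients at $\theta_t$. Let $\varphi_x$ be the density of $\mathcal N(x,L^2I)$. Put $v=\nabla F(\theta_t)$ and $\psi=\sum_kw_t(k)\varphi_{g_k}$. Then $y_t\sim\varphi_v$ and $w_{t+1}(k)=w_t(k)\varphi_{g_k}(y_t)/\psi(y_t)$. Hence

$$\mathbb E[\ell(w_t)-\ell(w_{t+1})]=\mathrm{KL}(\varphi_v\|\psi)-\sum_k\rho(k)\frac{\|v-g_k\|^2}{2L^2}.\tag{3}$$

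By (1), the subtracted term is at most $a:=\epsilon^2/(2L^2)$.

For $\lambda\in\mathbb R^d$, we have $|\langle\lambda,g_k\rangle|\le L\|\lambda\|$. Hoeffding's lemma therefore gives

$$\log\mathbb E_\psi e^{\langle\lambda,y\rangle}=\frac{L^2\|\lambda\|^2}2+\log\sum_kw_t(k)e^{\langle\lambda,g_k\rangle}\le\langle\lambda,g_{w_t}\rangle+L^2\|\lambda\|^2.$$

Applying (2) and optimizing over $\lambda$ yields

$$\mathrm{KL}(\varphi_v\|\psi)\ge\frac{\|v-g_{w_t}\|^2}{4L^2}.$$

The trainer ensures $\|g_{w_t}\|\le\epsilon$. If $\theta_t$ is not good, then $\|v-g_{w_t}\|\ge4\epsilon$, and this divergence is at least $8a$. Thus (3) is at least $a\,(8\cdot\mathbf 1\{\theta_t\text{ is not good}\}-1)$.

Sum over $t$ and use $aT=h$ to obtain the first claim. The second follows because $\ell(W)\ge0$. ∎

**Lemma A.2 (Transfer to a batch).** Let $S$ be a fresh batch of $u$ units, and let $b=b(\pi,h)$. Put $\bar w_S=\mathbb E_{Q_S}W$ and $q_S=Q_S(\vartheta\text{ is good})$.

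(a) We have $\mathbb E_S\,\ell(\bar w_S)\le\ell(\pi)-(8b-1)h+h/u$.

(b) If $b\le1/2$, then $\mathbb E_S\log(1/q_S)\le2h/u+\log4$.

*Proof.* Let $D_S=\mathrm{KL}(P\|Q_S)$. Given the same history, the two laws of $y_t$ are Gaussians with covariance $L^2I$. The chain rule gives

$$D_S=\frac1{2L^2}\sum_{t=1}^T\mathbb E_P\|v_S(\theta_t)-\nabla F(\theta_t)\|^2.$$

The law $P$ does not depend on $S$. We may therefore exchange the two expectations and apply Assumption 2 at each fixed $\theta_t$:

$$\mathbb E_SD_S\le\frac{T\sigma^2}{2L^2um}\le\frac hu.\tag{4}$$

For (a), apply (2) to $X=\log W(k)$. This variable is integrable, since each increment of $\log w_t(k)$ is bounded in absolute value by an affine function of $\|y_t\|$. We obtain

$$-\log\bar w_S(k)\le-\mathbb E_P\log W(k)+D_S.$$

Averaging over $k\sim\rho$ gives $\ell(\bar w_S)\le\mathbb E_P\ell(W)+D_S$. Now use Lemma A.1 and (4).

For (b), apply data processing to the event that $\vartheta$ is good. Binary entropy is at most $\log2$, so

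$$D_S\ge(1-b)\log\frac{1-b}{q_S}+b\log\frac b{1-q_S}\ge\frac12\log\frac1{q_S}-\log2.$$

Take expectations and use (4). ∎

The next lemma replaces an exact average over runs by a finite one.

**Lemma A.3 (Add-one averaging).** Let $X_1,\dots,X_K$ be i.i.d. probability vectors with mean $p$, and let $\hat p$ be their add-one average. Then $\ell(\hat p)\le\log(2K)$ always, and $\mathbb E\,\ell(\hat p)\le\ell(p)+\log2$.

*Proof.* The first claim follows from $\hat p(k)\ge1/(2K)$.

For the second, fix $k$ with $p(k)>0$. The function $1/(1+\sum_ix_i)$ is convex in each $x_i\in[0,1]$. Replacing each $X_i(k)$ by a Bernoulli variable with the same mean can therefore only increase its expectation. Thus

$$\mathbb E\frac1{1+\sum_iX_i(k)}\le\mathbb E\frac1{1+\mathrm{Bin}(K,p(k))}=\frac{1-(1-p(k))^{K+1}}{(K+1)p(k)}\le\frac1{Kp(k)}.$$

Jensen's inequality gives $\mathbb E\log(1/\hat p(k))\le\log(2/p(k))$. Average over $k\sim\rho$. If $p$ vanishes somewhere on the support of $\rho$, the claim is trivial. ∎

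### A.4 Progress of the Three Stages

**Lemma A.4 (Contraction).** Under Assumptions 1–3, Stage 1 satisfies

$$\mathbb E[\ell(\pi_j)\mid\pi_{j-1}]\le\tfrac12\ell(\pi_{j-1})+\log N+4.$$

Consequently, $\mathbb E\,\ell(\pi_R)\le2\log N+9$.

*Proof.* Condition on $\pi_{j-1}$, and write $\ell=\ell(\pi_{j-1})\le\log(2K)$. Let $h$ be the least member of $\{1,2,4,\dots\}$ with $h\ge\ell/3$. Then $h\le h_{\max}$ and $h\le1+2\ell/3$. By Lemma A.1, $b(\pi_{j-1},h)\le1/2$.

A run chooses this horizon with probability at least $1/(2h)$. If it returns a good model $\vartheta$, then $\|g_\star(\vartheta)\|\le6\epsilon$, so it contributes weight at least $1/N$ to $\star$. Given the batch $S$, the mean contribution $p$ therefore satisfies

$$p(\star)\ge\frac{q_S}{2hN}.$$

Lemma A.3 and Lemma A.2(b), with $u=4$, give

$$\mathbb E[\ell(\pi_j)\mid\pi_{j-1}]\le\log(16hN)+\frac h2.$$

Since $\log h\le h/4+0.39$, the right side is at most

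$$\tfrac34h+\log N+3.2\le\tfrac12\ell+\log N+4.$$

Iterating from $\ell(\pi_0)=\log K$ gives $\mathbb E\,\ell(\pi_R)\le2^{-R}\log K+2\log N+8$. Finally, $2^R\ge\log K$. ∎

**Lemma A.5 (Advancing and validating).** Assume (1) and Assumptions 2 and 3. Start Stage 2 from positive, possibly random weights $\mu_0$ with $\mathbb E\,\ell(\mu_0)\le H$. If $R\ge10$ and $R^3\ge10H$, then Stage 3 returns $\hat\theta$ with $\|\nabla F(\hat\theta)\|\le7\epsilon$, with probability at least $0.9$.

*Proof.* We bound four failure probabilities.

*The population run from $\mu_J$ usually succeeds.* Let $B_j$ be the event $b(\mu_j,R^2)>1/2$. In round $j+1$, the mean contribution given $\mu_j$ and the batch is $p=(\mu_j+\bar w_S)/2$. It satisfies

$$\ell(p)\le\log2+\min\{\ell(\mu_j),\ell(\bar w_S)\}.$$

On $B_j$, Lemma A.2(a) with $u=1$ gives $\mathbb E_S\ell(\bar w_S)\le\ell(\mu_j)-2R^2$. Off $B_j$, we use the first term of the minimum. Lemma A.3 then yields

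$$\mathbb E\,\ell(\mu_{j+1})\le\mathbb E\,\ell(\mu_j)+\log4-2R^2\Pr(B_j).$$

Sum over $j=0,\dots,R-1$ and use $\ell(\mu_R)\ge0$. Since $J$ is uniform and independent,

$$\Pr(B_J)\le\frac{H+R\log4}{2R^3}<0.057.$$

*The batch gives good models enough mass.* Condition on $\mu_J$, outside the event $B_J$. Lemma A.2(b), with $h=R^2$ and $u=R$, gives $\mathbb E_S\log(1/q_S)\le3R$. By Markov's inequality, $q_S\ge e^{-90R}$ except with probability $1/30$.

*Some run returns a good model.* Given such a batch, all $\lceil e^{91R}\rceil$ runs fail with probability at most $\exp(-e^R)$.

*All scores are accurate.* Condition on the returned models. For a fixed model, a fresh batch of 4 units has gradient error above $\epsilon$ with probability at most $1/4$. The median score differs from $\|\nabla F(\vartheta)\|$ by more than $\epsilon$ only if at least half of the $800R$ batches have such an error. By Hoeffding's inequality, this has probability at most $e^{-100R}$. A union bound over the models gives at most $2e^{-9R}$.

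The four bounds sum to less than $0.1$. Outside these events, some model has score at most $6\epsilon$, so the selected model has $\|\nabla F(\hat\theta)\|\le7\epsilon$. ∎

### A.5 Proofs of the Upper Bounds

**Proof of Theorem 4.1.** By Lemma A.4, we may apply Lemma A.5 with $H=2\log N+9$. On its success event, Assumption 1 gives $\|g_\star(\hat\theta)\|\le8\epsilon$, so $\star\in Z(\hat\theta)$. The model $\hat\theta$ is an output of the trainer, so $|Z(\hat\theta)|\le N$. The sample size is $3206Rm$, and $R=O(\log\log K+(\log N)^{1/3})$. ∎

**Proof of Theorem 4.4.** We use Maurey's sampling argument. Form a new space with one objective $r^{-1}\sum_{i=1}^rA_{k_i}$ for each multiset $\{k_1,\dots,k_r\}$ of indices. Its size satisfies $K'\le\min\{K^r,(r+1)^K\}$. It satisfies Assumption 3. Its mixtures are mixtures of the original objectives, so the same trainer applies.

Let $\rho$ be the law of the multiset formed by $r$ independent draws from $w^\star$. At each fixed $\theta$, the bias–variance decomposition gives

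$$\mathbb E_\rho\Big\|\frac1r\sum_ig_{k_i}(\theta)-\nabla F(\theta)\Big\|^2\le\frac{\epsilon^2}4+\frac{L^2}r\le\epsilon^2.$$

Thus (1) holds in the new space. Run Stages 2 and 3 there from uniform weights, for which $\ell\le\log K'$. Lemma A.5 applies with $R=\lceil\max\{10,(10\log K')^{1/3}\}\rceil$, and these stages use $O(Rm)$ examples. ∎

**Proof of Proposition 5.1.** Take $\pi$ uniform, $h=\lceil\log K\rceil$, and a batch of $u=\lceil\log\log K\rceil$ units. Lemma A.1 gives $b\le1/2$. Put $\Lambda=2h/u+\log4$. By Lemma A.2(b) and Markov's inequality, $q_S\ge e^{-20\Lambda}$ with probability at least $0.95$.

Make $M=\lceil3e^{20\Lambda}\rceil=K^{O(1/\log\log K)}$ runs on this batch. Since $e^{-3}<0.05$, at least one returns a good model with overall probability at least $0.9$. In that case the union of the sets $Z(\vartheta)$ contains $\star$. The union always has at most $MN$ members.

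Run ANTS on this union with fresh examples and the original $R$, padding the union to 16 objectives if necessary. Restricting the space cannot increase its overlap, so the total success probability is at least $0.8$.

Altogether there are $O(RMN)+e^{O(R)}$ runs, each with $O(L^2\epsilon^{-2}\log K)$ trainer calls. Since $R=O((\log K)^{1/3})$, the stated count follows. ∎

## Appendix B: Lower Bounds

### B.1 Proof of Theorem 4.2

**The space.** Write $K=2^t$, with $t\ge4$. Identify each $x\in\{0,\dots,K-1\}$ with its $t$ binary digits, most significant first. Put $\gamma=40\epsilon$ and $p=\gamma^2/\sigma^2\le1$.

For $V\subseteq[t]$, define $c_{x,V}:\mathbb R\to[-1,1]$ as follows. At an integer $y\in[0,K-1]$, find the first position in $V$ at which $y$ and $x$ differ. The value is the digit of $y$ minus the digit of $x$ at that position, or $0$ if there is no such position. Set the value to $-1$ at negative integers and to $+1$ at integers $y\ge K$. Interpolate linearly. This function depends on $x$ only through its digits $x_V$.

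Let $V$ contain each position independently with probability $3/4$. Define

$$\bar c_x=\mathbb E_Vc_{x,V},\qquad A_x(\theta)=\gamma\int_0^\theta\bar c_x(s)\,ds.$$

For an integer $y$ with $x<y<K$, the first position at which $y$ and $x$ differ lies in $V$ with probability $3/4$. Hence $\bar c_x(y)\ge3/4-1/4=1/2$. Likewise $\bar c_x(y)\le-1/2$ for integers $y<x$, and $\bar c_x(x)=0$. Therefore $A_x'(\theta)$ has the sign of $\theta-x$, and

$$|A_x'(\theta)|\ge20\epsilon\min\{1,|\theta-x|\}.$$

Assumption 3 holds with $L=\gamma$. An $8\epsilon$-stationary point of $A_x$ lies within $0.4$ of $x$. So the space is separated, and a successful model determines $x$.

**The end-tasks.** Under end-task $x$, an example is blank with probability $1-p$, and its loss is then zero. Otherwise it is $z=(V,x_V)$, with loss

$$f(\theta;z)=\frac\gamma p\int_0^\theta c_{x,V}(s)\,ds.$$

Then $F=A_x$. The gradient is unbiased and has second moment at most $\gamma^2/p=\sigma^2$.

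**The bound.** Let $x$ be uniform, and suppose $n\le(\log_2t)/(40p)$. By Markov's inequality, with probability at least $0.9$ there are at most $\frac14\log_2t$ non-blank examples.

Condition on any such number. Each digit is absent from all examples with probability at least $4^{-(\log_2t)/4}=t^{-1/2}$, independently across digits. Given the data, the absent digits are independent and uniform. The probability of guessing $x$ is therefore at most

$$0.1+\big(1-\tfrac12t^{-1/2}\big)^t\le0.1+e^{-\sqrt t/2}<\tfrac12.$$

The same bound holds for at least one fixed $x$. Since $(\log_2t)/(40p)=\sigma^2\log_2\log_2K/(64000\,\epsilon^2)$, the theorem follows. ∎

### B.2 Proof of Theorem 4.3

**The space.** Work in $\mathbb R^K$, with standard basis $e_1,\dots,e_K$, and put $\gamma=80\epsilon$. In this proof, $\theta_k$ denotes a coordinate. Define

$$r_k^2=\sum_{l\ne k}\theta_l^2,\qquad\psi_k=\sqrt{1+3r_k^2}-1,\qquad s_k=\theta_k-1+\psi_k,$$

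$$A_k=\gamma\Big(\sqrt{1+s_k^2}+2\psi_k\Big).$$

The unique minimizer of $A_k$ is $e_k$. With $\alpha_k=s_k/\sqrt{1+s_k^2}\in(-1,1)$, we have

$$\nabla A_k=\gamma\big(\alpha_ke_k+(2+\alpha_k)\nabla\psi_k\big),\qquad\nabla\psi_k\perp e_k,\qquad\|\nabla\psi_k\|=\frac{3r_k}{\sqrt{1+3r_k^2}}.$$

Assumption 3 holds with $L=6\gamma$.

Suppose $\|\nabla A_k\|\le8\epsilon=\gamma/10$. Then $|s_k|\le0.101$ and $r_k\le0.034$, so $\psi_k\le0.002$. It follows that $\|\theta-e_k\|<0.2$. The space is thus separated, and a successful model determines $k$.

At $e_k$, the value and gradient of $A_k$ are $(\gamma,0)$. At $e_l$ with $l\ne k$, they are $(3\gamma,3\gamma e_l)$, regardless of $k$.

**The end-tasks.** Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 near zero and vanishes beyond $1/2$. Let

$$\phi_l(\theta)=\gamma\,\chi(\|\theta-e_l\|)\,\big(2+3(\theta_l-1)\big).$$

These functions have disjoint supports, and $\|\nabla\phi_l\|\le C_0\gamma$ for a universal constant $C_0$. Under end-task $k$, an example has loss

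$$f=A_k-\sum_l\zeta_l\phi_l,\qquad\zeta\sim\mathcal N(0,\tau^2I_K),\qquad\tau=\frac{\sigma}{C_0\gamma}.$$

Then $F=A_k$. Assumption 2 holds because the supports are disjoint.

**The bound.** Put $X=e_k+\zeta$. At $e_l$, the loss is $\gamma(3-2X_l)$ and its gradient is $3\gamma(1-X_l)e_l$. The restricted learner therefore sees only a function of $n$ independent draws from $\mathcal N(e_k,\tau^2I)$.

Let $k$ be uniform. Comparison with $\mathcal N(0,\tau^2I)$ bounds the mutual information between $k$ and these draws by $n/(2\tau^2)$. By Fano's inequality, the probability of identifying $k$ is at most

$$\frac{n/(2\tau^2)+\log2}{\log K}.$$

For $K\ge16$, this is at most $1/2$ whenever $n\le\frac12\tau^2\log K$. The same bound then holds for at least one fixed $k$. ∎
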